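\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title[Fastest convergence rate to Gumbel]{\bf Fastest convergence rate of spectral radius to Gumbel distribution for radial subharmonic potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $R_n$ be the spectral radius of the $n\times n$ random normal matrix model with a radial potential that is independent of $n$, finite and subharmonic away from the origin, bounded below and strongly confining. For the complex Ginibre ensemble, Ma and Meng showed that the classically normalized $R_n$ approaches the Gumbel distribution at the exact rate $\log\log n/\log n$. We find the best rate available when both the potential and the affine normalization may be chosen. In the Kolmogorov distance and in $W_1$, it is
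$$n^{-2/3}(\log n)^{-1/3}.$$
No choice makes either distance $o(n^{-2/3}(\log n)^{-1/3})$, and an explicit Lipschitz potential makes both $O(n^{-2/3}(\log n)^{-1/3})$. This potential has a corner at the spectral edge, which is unavoidable: if the potential is differentiable there, both distances exceed a fixed negative power of $\log n$ for infinitely many $n$.
\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 60G70, 60G55

\section{Introduction}

The eigenvalues of a complex Ginibre matrix form a planar Coulomb gas in a quadratic potential. With a general radial potential $Q$, one obtains the eigenvalues $\lambda_1,\dots,\lambda_n$ of a random normal matrix, whose joint density on $\mathbb{C}^n$ is proportional to
\begin{equation}\label{model}
\prod_{1\le j<k\le n}|z_j-z_k|^2\prod_{k=1}^n e^{-nQ(|z_k|)}.
\end{equation}
The Ginibre ensemble, divided by $\sqrt n$, is the case $Q(r)=r^2$. We write $R_n=\max_k|\lambda_k|$ for the spectral radius and $\Lambda(x)=e^{-e^{-x}}$ for the Gumbel distribution function.

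Rider \cite{Rider} proved that the normalized spectral radius of the Ginibre ensemble converges weakly to $\Lambda$. Chafa\"{\i} and P\'ech\'e \cite{CP} and Ebrahimi and Zohren \cite{EZ} extended this to classes of smooth radial potentials. Potentials generated by a background charge were studied in \cite{BG,CGJ,GZ}. In particular, Garc\'{\i}a-Zelada \cite[Theorem 2.5]{GZ} found a Gumbel limit on the scale $1/n$ for the potential of an overcharged circle, without a rate of convergence.

Ma and Meng \cite{MM} determined the rate for the Ginibre ensemble. With Rider's normalization, the $W_1$ and Kolmogorov distances to $\Lambda$ are asymptotic to
$$\frac{2\log\log n}{\log n}\qquad\text{and}\qquad\frac{2\log\log n}{e\log n},$$
respectively. This rate is very stable. Hu and Ma \cite{HM} obtained it for complex matrices with i.i.d.\ entries under moment conditions, and Ma and Meng \cite{MM2} obtained the same Berry--Esseen asymptotic for \eqref{model} with any $C^3$ potential satisfying their single-well conditions. Other ensembles are treated in \cite{MM3,MW}.

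These results concern a prescribed normalization and a regular edge. They leave open whether slow convergence is forced by the repulsion in \eqref{model}. For i.i.d.\ maxima the corresponding questions have classical answers. Hall \cite{Hall} showed that no norming constants give a rate better than $1/\log n$ for normal samples, while Rootz\'en \cite{Rootzen} showed that every exponential rate is attained by some parent distribution. We ask Rootz\'en's question for \eqref{model}, with the potential in the role of the parent distribution.

Call $Q:(0,\infty)\to\RR$ \emph{admissible} if it does not depend on $n$ and
\begin{itemize}
\item[(A1)] $Q(r)$ is a convex function of $\log r$, that is, $Q(|z|)$ is subharmonic on $\mathbb{C}\setminus\{0\}$;
\item[(A2)] $Q$ is bounded below and $\liminf_{r\to\infty}Q(r)/\log r>2$.
\end{itemize}
No smoothness is assumed. The outer edge of the spectrum is the largest minimizer $r_0$ of $Q(r)-2\log r$, and we set
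$$a(Q)=\tfrac12\,r_0\,Q'(r_0+)-1\ge 0.$$
This number vanishes whenever $Q$ is differentiable at $r_0$.

Given any \emph{norming constants} $\alpha_n\in\RR$ and $\beta_n>0$, let $F_n$ be the distribution function of $X_n=(R_n-\alpha_n)/\beta_n$. We use the distances
$$d_K(F_n,\Lambda)=\sup_{x\in\RR}|F_n(x)-\Lambda(x)|,\qquad W_1(F_n,\Lambda)=\int_\RR|F_n(x)-\Lambda(x)|\,dx,$$
and we let $d_n$ be the smaller of the two. Our first result is a lower bound.

\begin{thm}\label{lower}
There are absolute constants $c,A>0$ such that the following statements hold for every admissible $Q$ and all norming constants.
\begin{enumerate}
\item With the right side read as $+\infty$ when $a(Q)=0$,
$$\limsup_{n\to\infty}\,n^{2/3}(\log n)^{1/3}\,d_n\ge c\,a(Q)^{-2/3}.$$
\item If $a(Q)=0$, then $d_n>(\log n)^{-A}$ for infinitely many $n$.
\item If $Q$ is of class $C^{1,\gamma}$ near $r_0$, where $0<\gamma\le1$, then
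$$\limsup_{n\to\infty}\,(\log n)\,d_n\ge c\gamma.$$
\end{enumerate}
\end{thm}

The second result shows that the first bound is sharp, including its dependence on $a(Q)$.

\begin{thm}\label{upper}
There is an absolute constant $C$ such that, for every $a>0$, some admissible Lipschitz potential $Q$ with $a(Q)=a$ and some norming constants satisfy
$$\limsup_{n\to\infty}\,n^{2/3}(\log n)^{1/3}\big(d_K(F_n,\Lambda)+W_1(F_n,\Lambda)\big)\le C\,a^{-2/3}.$$
\end{thm}

Thus a new normalization can improve the rate of \cite{MM} by at most a factor of order $\log\log n$, and a new admissible potential that is differentiable at the edge by at most a power of $\log n$. A corner improves it by a power of $n$, and the best exponent is $2/3$. We know of no earlier polynomial rate to $\Lambda$ in \eqref{model} under an affine normalization, and of no earlier lower bound covering all admissible potentials. The lower bounds compare different matrix sizes, so they are asserted only for infinitely many $n$. The exponent $A$ comes from a compactness argument, and we do not determine its best value.

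The rest of the paper has three sections. Section 2 collects consequences of the Gumbel limit for an arbitrary admissible potential. Theorem \ref{lower} is proved in Section 3, and the potential of Theorem \ref{upper} is constructed in Section 4.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are absolute. Estimates are claimed for all sufficiently large $n$. The threshold for $n$ and the speed of convergence in $o(\cdot)$ may depend on $Q$ and on the norming constants. Derivatives of convex functions are right derivatives, and $\widehat\mu(z)=\int e^{-zy}\mu(dy)$.

\section{Preparation work}

We work with the logarithm of the squared modulus. Set
$$M_n=2\log(R_n/r_0),\qquad V(t)=Q(r_0e^{t/2})-Q(r_0)-t.$$
The function $V$ is convex and nonnegative, $V(0)=0$, $V>0$ on $(0,\infty)$ and $V'(0)=a(Q)$. By (A2), the integral
$$h_n(y)=\int_\RR e^{-yt-nV(t)}dt$$
is finite for $0\le y<n$. The following is Kostlan's decomposition \cite{Kostlan}, in the form of \cite[Theorem 1.2]{CP}, written in the variable $t$.

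\begin{lem}\label{kostlan}
Let $T_{n,0},\dots,T_{n,n-1}$ be independent, with densities $f_{n,j}(t)=e^{-jt-nV(t)}/h_n(j)$. Then $M_n$ has the same distribution as $\max_jT_{n,j}$.
\end{lem}

Write
$$p_{n,j}(t)=\PP(T_{n,j}>t),\qquad K_n(t)=\sum_{j=0}^{n-1}\frac{e^{-jt}}{h_n(j)},\qquad \rho_n=\sum_{j=0}^{n-1}f_{n,j}=e^{-nV}K_n.$$
Since $f_{n,j}/f_{n,0}$ is nonincreasing, $p_{n,j}\le p_{n,0}$. Hence, whenever $p_{n,0}(t)\le1/2$,
\begin{equation}\label{poisson}
-\log\PP(M_n\le t)=\big(1+O(p_{n,0}(t))\big)\int_t^\infty\rho_n(y)\,dy.
\end{equation}

Theorem \ref{lower} is trivial unless $d_n\to0$, and \emph{we assume $d_n\to0$ until the end of Section 3}. Then $F_n\to\Lambda$ weakly, hence uniformly. As $F_n(-\alpha_n/\beta_n)=0$, we have $\alpha_n/\beta_n\to+\infty$. Put
\begin{equation}\label{chi}
t_n=2\log\frac{\alpha_n}{r_0},\qquad b_n=\frac{2\beta_n}{\alpha_n},\qquad \chi_n(x)=\frac2{b_n}\big(e^{b_nx/2}-1\big),
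\end{equation}
and $G_n(x)=\PP(M_n\le t_n+b_nx)=F_n(\chi_n(x))$. Then $b_n\to0$, $G_n\to\Lambda$ and
\begin{equation}\label{L1}
\int_{-4}^4|G_n(x)-\Lambda(x)|\,dx\le C(d_n+b_n).
\end{equation}

The central object is the distribution of the index of a particle found at $t_n$. Define
$$\pi_n(y)=\frac{e^{-yt_n}}{h_n(y)K_n(t_n)}\quad(0\le y<n),\qquad \pi_n(y)=0\quad(y\ge n).$$
The numbers $\pi_n(j)$, $j=0,1,\dots$, form a probability distribution with variance $v_n=(\log K_n)''(t_n)$. Set
$$s_n=\frac1{\pi_n(0)},\qquad \eta_n=b_ns_n,\qquad \theta_n=\sum_{j}\pi_n(j)^2,$$
and let $\mu_n$ be the measure with mass $\pi_n(j)$ at $j/s_n$. One may think of $s_n$ as the number of indices that compete for the maximum.

\begin{lem}\label{index}
The following statements hold.
\begin{enumerate}
\item $p_{n,0}(t_n+b_nx)\to0$ for every $x\in\RR$.
\item The function $\pi_n$ is nonincreasing, and $\eta_n\to0$.
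\item For every integer $k\ge0$,
$$\sum_{j\ge k}\pi_n(j)\le e^{-k/s_n},\qquad \max(k,s_n)\,\pi_n(k)\le2e^{-k/(2s_n)}.$$
\item $1/(6s_n)\le\theta_n\le1/s_n$, and $v_n\ge s_n^2/128$ if $s_n\ge4$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) If $V$ vanishes on an interval of length $l>0$, then $f_{n,0}\le1/l$. For $x'>x$ this gives
$$p_{n,0}(t_n+b_nx)\le(x'-x)b_n/l+1-G_n(x'),$$
and we let $n\to\infty$ and then $x'\to\infty$. Otherwise $0$ is the only zero of $V$. Then $V(t)/|t|$ is bounded away from zero outside each neighbourhood of $0$, while $h_n(0)\ge e^{-o(n)}$. Hence $\EE|e^{-jT_{n,0}}-1|\to0$, and so $\|f_{n,j}-f_{n,0}\|_{L^1}\to0$, for each fixed $j$. Lemma \ref{kostlan} now gives
$$0<\Lambda(x)\le\big(1-\limsup_np_{n,0}(t_n+b_nx)\big)^k$$
for every $k$, which proves (1).

(2) A real random variable with a log-concave density exceeds its mean with probability at least $1/e$ (Gr\"unbaum's inequality, see \cite[Lemma 5.4]{LV}). By (1), the number $\tau_n=t_n-\EE T_{n,0}$ therefore satisfies $\tau_n/b_n\to+\infty$. The function $\log\pi_n$ is concave, with derivative $-\tau_n$ at $0$. So $\pi_n$ is nonincreasing and $\pi_n(j)\le\pi_n(0)e^{-j\tau_n}$. Summing over $j$ gives $s_n\le1+1/\tau_n$, whence $\eta_n\le b_n+b_n/\tau_n\to0$.

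(3) Let $S_k=\sum_{j\ge k}\pi_n(j)$. Log-concavity gives $\pi_n(k+i)\pi_n(0)\le\pi_n(k)\pi_n(i)$. Summing over $i$ yields $S_k\le s_n\pi_n(k)$, so $S_{k+1}\le(1-1/s_n)S_k$. This proves the first bound. By monotonicity, $\frac k2\pi_n(k)\le S_{\lceil k/2\rceil}$, which is the second bound for $k\ge s_n$. For $k<s_n$, use $s_n\pi_n(k)\le1<2e^{-1/2}$.

(4) Each $\pi_n(j)$ is at most $1/s_n$, so $\theta_n\le1/s_n$. There are at most $2s_n$ indices $j<s_n$, and they carry mass at least $1-1/e$. The Cauchy--Schwarz inequality gives the lower bound on $\theta_n$. If $s_n\ge4$, the integers within $s_n/8$ of the mean carry mass at most $1/2$, which gives the bound on $v_n$.
\end{proof}

Next we describe the potential near $t_n$. Put
$$u_n=nV(t_n),\qquad w_n(x)=nV(t_n+b_nx)-u_n,\qquad q_n(x)=b_n\rho_n(t_n)e^{-w_n(x)},$$
so that
\begin{equation}\label{factor}
\begin{aligned}
b_nf_{n,j}(t_n+b_nx)&=q_n(x)\pi_n(j)e^{-jb_nx},\\
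b_n\rho_n(t_n+b_nx)&=q_n(x)\widehat\mu_n(\eta_nx).
\end{aligned}
\end{equation}

\begin{lem}\label{window}
Locally uniformly, $q_n(x)\to e^{-x}$, $w_n(x)\to x$ and $w_n'(x)\to1$. In particular $nb_nV'(t_n)\to1$, and $q_n(x)\le2e^{-x/2}$ for all $x\ge0$. Moreover,
$$0<t_n\to0,\qquad u_n\to\infty,\qquad e^{u_n}\le2s_n\le2n.$$
\end{lem}

\begin{proof}
By Lemma \ref{index}(3), $\mu_n$ is stochastically smaller than the standard exponential distribution. Hence $\widehat\mu_n(\eta_nx)\to1$ locally uniformly. From \eqref{poisson}, \eqref{factor} and Lemma \ref{index}(1) we get $\int_x^yq_n\to e^{-x}-e^{-y}$ for all $x<y$.

For fixed $x$, we eventually have $\int_{x-2}^{x-1}q_n>\int_{x-1}^xq_n$. As $q_n$ is log-concave, it is then nonincreasing on $[x,\infty)$. Comparing $q_n$ with its averages over short intervals on either side shows that $q_n(x)\to e^{-x}$ locally uniformly. The assertions on $w_n$ and $w_n'$, and the bound on $q_n$, follow by convexity.

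Since $V'(t_n-b_n)>0$, we have $t_n>0$. Since $V\ge0$, we have $u_n\ge-w_n(-x)\to x$ for every $x$, so $u_n\to\infty$. Convexity gives $V(t_n+y)\ge V(t_n)+V(y)$ for $y\ge0$, and therefore
$$e^{-u_n}\ge p_{n,0}(t_n)=\frac1{s_n}\int_0^\infty q_n(x)\,dx=\frac{1+o(1)}{s_n}.$$
Finally $s_n\le n$ because $\pi_n$ is nonincreasing. Thus $V(t_n)\le n^{-1}\log(2n)$ and $t_n\to0$.
\end{proof}

The next lemma turns closeness to $\Lambda$ into a linear relation between $V$ and $\log K_n$.

\begin{lem}\label{linear}
Uniformly over $\psi\in C_c^1(-3,3)$ with $\int\psi=0$ and $\|\psi\|_{C^1}\le1$,
$$\int\psi(x)\Big\{(\log K_n-nV)(t_n+b_nx)+x+\theta_ne^{-x}\Big\}dx=O(d_n)+o(\theta_n).$$
\end{lem}

\begin{proof}
All estimates below are uniform on $[-4,4]$. Abbreviate
$$p_j=p_{n,j}(t_n+b_nx)=\pi_n(j)\int_x^\infty q_n(y)e^{-jb_ny}dy.$$
By Lemma \ref{kostlan} and \eqref{factor},
\begin{equation}\label{hazard}
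\frac{G_n'(x)}{G_n(x)}=q_n(x)\sum_j\frac{\pi_n(j)e^{-jb_nx}}{1-p_j}
=q_n(x)\Big\{\widehat\mu_n(\eta_nx)+\sum_j\frac{\pi_n(j)e^{-jb_nx}p_j}{1-p_j}\Big\}.
\end{equation}
For $j\le s_n\eta_n^{-1/2}$ we have $jb_n\le\eta_n^{1/2}$. By Lemmas \ref{index}(1) and \ref{window}, the $j$th term of the last sum is then $(1+o(1))\pi_n(j)^2e^{-x}$, uniformly in $j$. By Lemma \ref{index}(3) and (4), the other terms add up to at most
$$\frac C{s_n}\int_{y>\eta_n^{-1/2}}e^{8\eta_ny}\mu_n(dy)=o(\theta_n).$$
So the last sum is $\theta_ne^{-x}+o(\theta_n)$, and $\theta_n\to0$. With $E_n(x)=\log G_n(x)+e^{-x}$, we obtain
\begin{equation}\label{loghazard}
\log\big(1+e^xE_n'(x)\big)=\log b_n+\log\rho_n(t_n+b_nx)+x+\theta_ne^{-x}+o(\theta_n).
\end{equation}

Formula \eqref{hazard} also shows that $E_n'\to0$ uniformly and that $E_n'$ is $C$-Lipschitz. For the latter, note that $q_n$, $q_n'$, $\widehat\mu_n(\eta_nx)$ and $\widehat\mu_n'(\eta_nx)$ are bounded, and that $|dp_j/dx|\le b_n\rho_n(t_n+b_nx)\le C$. By \eqref{L1}, $\int_{-4}^4|E_n|\le C(d_n+b_n)$. Fix a smooth $\zeta\ge0$ supported in $(-4,4)$ and equal to $1$ on $[-3,3]$. Then
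$$\int\zeta\,(E_n')^2=-\int E_n\,(\zeta E_n')'\le C(d_n+b_n).$$
Since $\log(1+e^xE_n')=e^xE_n'+O((E_n')^2)$, another integration by parts gives
$$\int\psi\log(1+e^xE_n')\,dx=O(d_n+b_n).$$
Insert \eqref{loghazard}, and note that $b_n=\eta_n/s_n=o(\theta_n)$.
\end{proof}

For a single $n$, the free function $V$ could cancel the other terms in Lemma \ref{linear}. We therefore introduce a second size whose maximum sees the same part of the potential:
$$m=m(n)=n-\lceil n/u_n\rceil,\qquad \lambda=m/n,\qquad \eps=1-\lambda.$$
By Lemma \ref{window},
\begin{equation}\label{eps}
\eps\to0,\qquad \eps u_n\to1,\qquad \eps s_n\to\infty,\qquad \eps\ge\frac1{2\log n}.
\end{equation}
Let $\widetilde\pi_n(j)=e^{-jt_n}/(h_m(j)K_n(t_n))$ for $j<m$, and $\widetilde\pi_n(j)=0$ for $j\ge m$. Let $\nu_n$ be the measure with mass $(\pi_n(j)-\widetilde\pi_n(j))/\eps$ at $j/s_n$. Then
\begin{equation}\label{KK}
\frac{K_n(t_n+z/s_n)}{K_n(t_n)}=\widehat\mu_n(z),\qquad
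\frac{K_m(t_n+z/s_n)}{K_n(t_n)}=\widehat\mu_n(z)-\eps\,\widehat\nu_n(z).
\end{equation}

\begin{lem}\label{two}
The measure $\nu_n$ is nonnegative and, for all $y\ge0$,
$$\nu_n([0,y))\le2y+o(1),\qquad \nu_n([y,\infty))\le8e^{-y/2}.$$
Moreover $b_m/b_n\to1$, $(t_m-t_n)/b_n\to1$ and $\theta_m/\theta_n\to1$.
\end{lem}

\begin{proof}
The inequalities $V(\lambda t)\le\lambda V(t)\le V(t)$ give $h_n(j)\le h_m(j)\le\lambda^{-1}h_n(j/\lambda)$ for $j<m$. As $t_n>0$, it follows that
$$\lambda\,\pi_n(j/\lambda)\le\widetilde\pi_n(j)\le\pi_n(j)\qquad\text{for all }j\ge0.$$
Since $\pi_n$ is nonincreasing, we may compare sums with integrals. For an integer $k\ge0$,
\begin{align*}
\sum_{j<k}(\pi_n(j)-\widetilde\pi_n(j))&\le\pi_n(0)+\int_0^k\pi_n-\lambda^2\int_0^{k/\lambda}\pi_n\le\frac{1+2\eps k}{s_n},\\
\sum_{j\ge k}(\pi_n(j)-\widetilde\pi_n(j))&\le\pi_n(k)+\int_k^\infty\pi_n-\lambda^2\int_{k/\lambda}^\infty\pi_n\\
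&\le(1+2\eps k)\pi_n(k)+2\eps e^{-k/s_n}\le8\eps e^{-k/(2s_n)}.
\end{align*}
Here we used Lemma \ref{index}(3) and $\eps s_n\ge1$. Taking $k=\lceil ys_n\rceil$ and using \eqref{eps} proves the bounds on $\nu_n$.

Next, $b_nf_{m,j}(t_n+b_nx)=\widetilde q_n(x)\widetilde\pi_n(j)e^{-jb_nx}$, where
$$\widetilde q_n(x)=q_n(0)e^{\eps u_n-\lambda w_n(x)}\to e^{1-x}$$
locally uniformly and $\widetilde q_n(x)\le Ce^{-x/2}$ for $x\ge0$. For fixed $x$, we thus have $p_{m,0}(t_n+b_nx)\to0$ and
$$\int_{t_n+b_nx}^\infty\rho_m(t)\,dt=\int_x^\infty\widetilde q_n(y)\,(\widehat\mu_n-\eps\widehat\nu_n)(\eta_ny)\,dy\to e^{1-x}.$$
By \eqref{poisson}, $\PP(M_m\le t_n+b_nx)\to\Lambda(x-1)$. Since also $G_m\to\Lambda$, the convergence of types theorem gives the assertions on $b_m$ and $t_m$.

Finally, let $\omega_n=K_m(t_m)/K_n(t_n)$. Then $\omega_n\to1$ by \eqref{KK}, because $s_n(t_m-t_n)\to0$. Also $\omega_n\pi_m(j)=\widetilde\pi_n(j)e^{-j(t_m-t_n)}\le\pi_n(j)$. Therefore
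$$0\le\theta_n-\omega_n^2\theta_m\le\frac2{s_n}\sum_j\big(\pi_n(j)-\omega_n\pi_m(j)\big)=\frac{2(1-\omega_n)}{s_n}=o(\theta_n).\qedhere$$
\end{proof}

The last lemma shows that $\log K_m-\lambda\log K_n$ cannot be too close to an affine function. Define
$$D_n(z)=\log\widehat\mu_n(z)+\frac1\eps\log\Big(1-\eps\frac{\widehat\nu_n(z)}{\widehat\mu_n(z)}\Big).$$
By \eqref{KK},
\begin{equation}\label{D}
(\log K_m-\lambda\log K_n)(t_n+z/s_n)=\eps D_n(z)+\eps\log K_n(t_n).
\end{equation}

\begin{lem}\label{rigid}
For each $k$, the $k$th derivatives of $D_n$ and of $\log(\widehat\mu_n-\eps\widehat\nu_n)$ are bounded on $[-\frac14,\frac14]$ by a constant depending only on $k$. There are absolute constants $k_0\ge2$ and $c_0>0$ such that, for all large $n$,
$$\max_{2\le k\le k_0}|D_n^{(k)}(0)|\ge c_0.$$
\end{lem}

\begin{proof}
The first assertion follows from the exponential tail bounds for $\mu_n$ and $\nu_n$, from $\widehat\mu_n\ge4/5$ on $[-\frac14,\frac14]$, and from $\eps\to0$.

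Let $\mathcal C$ be the set of pairs $(\mu,\nu)$ of nonnegative measures on $[0,\infty)$ such that $\mu$ has total mass one and, for all $y>0$,
\begin{gather*}
\mu([0,y))\le y,\qquad \mu((y,\infty))\le e^{-y},\\
\nu([0,y))\le2y,\qquad \nu((y,\infty))\le8e^{-y/2}.
\end{gather*}
This set does not depend on $Q$. It is weakly compact, and all moments are continuous on it. For $(\mu,\nu)\in\mathcal C$, the function
$$D_{\mu,\nu}=\log\widehat\mu-\widehat\nu/\widehat\mu$$
is real analytic on $(-\frac12,\infty)$. For $z>0$ we have $1/(1+z)\le\widehat\mu(z)\le1/z$ and $0\le\widehat\nu(z)\le2/z$. Hence
$$D_{\mu,\nu}(z)=-\log z+O(1)\qquad(z\ge1),$$
so $D_{\mu,\nu}$ is not affine. By analyticity, $D_{\mu,\nu}^{(k)}(0)\ne0$ for some $k\ge2$. Each of these derivatives is a polynomial in the moments, and so is continuous on $\mathcal C$. Compactness provides $k_0$ and $c_0$ with $\max_{2\le k\le k_0}|D^{(k)}_{\mu,\nu}(0)|\ge2c_0$ on all of $\mathcal C$.

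We have $\mu_n([0,y))\le y+1/s_n$. Together with Lemmas \ref{index}(3) and \ref{two}, this shows that every subsequence of $(\mu_n,\nu_n)$ has a further subsequence converging, with all moments, to some $(\mu,\nu)\in\mathcal C$. Along it $D_n^{(k)}(0)\to D_{\mu,\nu}^{(k)}(0)$ for each $k$, since $\eps\to0$. This proves the second assertion.
\end{proof}

\section{Proof of Theorem \ref{lower}}

We begin with an informal outline. Only about $s_n$ indices compete for the maximum, which causes an error of order $1/s_n$. On the other hand, $\log K_n$ has curvature of order $(b_ns_n)^2$ on the scale of the maximum, and $b_n\sim1/(an)$ when $a=a(Q)>0$. The potential can cancel this curvature for one size. However, it must also serve the size $m$, and on average over the sizes a fraction of order $1/\log n$ survives. The total error
$$\frac1{s_n}+\frac{s_n^2}{a^2n^2\log n}$$
is at least of order $(an)^{-2/3}(\log n)^{-1/3}$. We now make this rigorous.

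\subsection{Estimates for two neighbouring sizes}
Put $\delta_n=d_n+d_m$. We claim that, for all large $n$,
\begin{align}
\theta_n+\eps\eta_n^{k_0}&\le C\delta_n,\label{key1}\\
|\log(nb_n)-\log(mb_m)|&\le C(\delta_n+\eps\eta_n),\label{key2}\\
b_n^2\,|v_m-\lambda v_n|&\le C(\delta_n+\eta_n^3).\label{key3}
\end{align}

Fix once and for all a smooth $\phi\ge0$ supported in $(-1,1)$ with $\int\phi=1$. Let $\psi=(-1)^k\phi^{(k)}$, where $1\le k\le k_0+1$. The substitution $t_m+b_mx'=t_n+b_nx$ is affine, and by Lemma \ref{two} it satisfies $x'=x-1+o(1)$ on $[-1,1]$. We may therefore apply Lemma \ref{linear} at size $m$ in the variable $x'$, and obtain
$$\int\psi(x)\Big\{(\log K_m-mV)(t_n+b_nx)+\frac{b_n}{b_m}x+\theta_ne^{1-x}\Big\}dx=O(d_m)+o(\theta_n).$$
Subtract $\lambda$ times the relation of Lemma \ref{linear} at size $n$. The potential cancels exactly, and \eqref{D} gives
$$\int\psi(x)\Big\{\eps D_n(\eta_nx)+\Big(\frac{b_n}{b_m}-\lambda\Big)x+(e-1)\theta_ne^{-x}\Big\}dx=O(\delta_n)+o(\theta_n).$$
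Integrate by parts $k$ times and use the derivative bounds of Lemma \ref{rigid}. With $c_\phi=(e-1)\int\phi(x)e^{-x}dx>0$, we get
\begin{equation}\label{master}
\eps\eta_n^k\big(D_n^{(k)}(0)+O(\eta_n)\big)+\Big(\frac{b_n}{b_m}-\lambda\Big)1_{\{k=1\}}+\big((-1)^kc_\phi+o(1)\big)\theta_n=O(\delta_n).
\end{equation}

The choice $k=k_0+1$ gives $\theta_n\le C(\delta_n+\eps\eta_n^{k_0+1})$. Next choose $2\le k\le k_0$ with $|D_n^{(k)}(0)|\ge c_0$. Then
$$\eps\eta_n^{k_0}\le\eps\eta_n^k\le C(\delta_n+\theta_n)\le C(\delta_n+\eps\eta_n^{k_0+1}).$$
As $\eta_n\to0$, the last term can be absorbed, and \eqref{key1} follows.

The choice $k=1$ now gives $|b_n/b_m-\lambda|\le C(\delta_n+\eps\eta_n)$, which implies \eqref{key2}. The choice $k=2$, together with \eqref{D}, gives
$$b_n^2\,|(\log K_m)''(t_n)-\lambda v_n|\le C(\delta_n+\eta_n^3).$$
By \eqref{KK} and Lemma \ref{rigid}, $|(\log K_m)'''|\le Cs_n^3$ on $[t_n,t_m]$. Hence $|(\log K_m)''(t_n)-v_m|\le Cb_ns_n^3$, and \eqref{key3} follows.

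We shall iterate these estimates by means of the following fact, which is immediate by induction because $m(n)<n$ and $m(n)\to\infty$:
\begin{equation}\label{chain}
\text{if }y_n\le y_{m(n)}\text{ for all large }n,\text{ then }\limsup_{n\to\infty}y_n<\infty.
\end{equation}
Note also that $\eps\le\log(n/m)$.

\subsection{Estimate for $C^{1,\gamma}$ potentials}
Suppose that $d_n\le\Gamma/\log n$ for all large $n$, where $\Gamma>0$. By \eqref{eps}, $\delta_n\le6\Gamma\eps$. Since $\eta_n\to0$, \eqref{key2} gives
$$\log(nb_n)-\log(mb_m)\le C_1\Gamma\log(n/m)$$
with $C_1$ absolute. By \eqref{chain}, $\log(nb_n)-C_1\Gamma\log n$ is bounded above. Lemma \ref{window} then yields $V'(t_n)\ge n^{-C_1\Gamma-o(1)}$.

Now let $V'$ be $\gamma$-H\"older near $0$ with constant $B$, so that $V'(0)=0$. The number $l=(V'(t_n)/(2B))^{1/\gamma}$ is at most $t_n$, and $V'\ge V'(t_n)/2$ on $[t_n-l,t_n]$. Therefore
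$$\tfrac12\,l\,V'(t_n)\le V(t_n)\le n^{-1}\log(2n),$$
that is, $V'(t_n)\le n^{-\gamma/(1+\gamma)+o(1)}$. Hence $C_1\Gamma\ge\gamma/2$, which proves (3).

\subsection{Estimate for potentials with $a(Q)=0$}
Let $A=2k_0+1$ and suppose that $d_n\le(\log n)^{-A}$ for all large $n$. By \eqref{eps} and \eqref{key1}, both $\delta_n/\eps$ and $\eta_n$ are $O((\log n)^{-2})$. Thus \eqref{key2} gives
$$\log(nb_n)-\log(mb_m)\le\frac{C\eps}{(\log n)^2}\le\frac C{\log m}-\frac C{\log n}.$$
By \eqref{chain}, $nb_n$ is bounded. Lemma \ref{window} then shows that
$$a(Q)=\lim_{n\to\infty}V'(t_n)=\lim_{n\to\infty}\frac1{nb_n}>0.$$
This proves (2), and also (1) in the case $a(Q)=0$.

\subsection{Estimate for potentials with $a(Q)>0$}
Write $a=a(Q)$. By Lemma \ref{window}, $nb_n\to1/a$. Suppose that
$$d_n\le\Gamma n^{-2/3}(\log n)^{-1/3}$$
for all large $n$, where $\Gamma>0$. The same bound holds for $\delta_n$ with $3\Gamma$ in place of $\Gamma$. We estimate
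$$y_n=\frac{v_n}{n^{4/3}(\log n)^{2/3}}$$
from both sides. Lemma \ref{index}(4) and \eqref{key1} give $v_n\ge cs_n^2\ge c\delta_n^{-2}$, so
\begin{equation}\label{ylow}
y_n\ge c\,\Gamma^{-2}.
\end{equation}

By \eqref{eps} and \eqref{key1}, $\eta_n$ is bounded by a negative power of $n$. Hence $\eta_n=o(\eps)$ and $\eta_n^3\le128\,\eta_nb_n^2v_n=o(\eps)\,b_n^2v_n$. Now \eqref{key3} gives
$$(\lambda-o(\eps))\,v_n\le v_m+Ca^2\Gamma n^{4/3}(\log n)^{-1/3}.$$
Dividing by $n^{4/3}(\log n)^{2/3}$ and using $1/\log n\le2\eps$, we obtain
$$(\lambda-o(\eps))\,y_n\le\lambda^{4/3}y_m+Ca^2\Gamma\eps.$$
For large $n$ we have $\lambda-o(\eps)\ge\lambda^{13/12}$ and $\eps\le4(1-\lambda^{1/4})$. So there is an absolute $C_2$ with $y_n\le\lambda^{1/4}y_m+C_2a^2\Gamma(1-\lambda^{1/4})$, or equivalently
$$n^{1/4}(y_n-C_2a^2\Gamma)\le m^{1/4}(y_m-C_2a^2\Gamma).$$
By \eqref{chain}, $\limsup_ny_n\le C_2a^2\Gamma$. Comparing with \eqref{ylow}, we conclude that $\Gamma^3\ge c\,a^{-2}$. This proves (1) and completes the proof of Theorem \ref{lower}.

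\section{Proof of Theorem \ref{upper}}

This section uses only Lemma \ref{kostlan}, formula \eqref{poisson} and the notation of Section 2. Just outside the edge, our potential agrees to first order with the circle potential of \cite{GZ}. Its shape inside the edge sets the number of competing indices, and a correction outside cancels the curvature of $\log K_n$ up to a fraction of order $1/\log n$.

\subsection{The potential}
Define
$$H(y)=\int_0^\infty e^{yu-u^{3/2}}du,\qquad I_k=\int_0^\infty\frac{y^k}{H(y)}\,dy,\qquad \kappa=\frac{I_2}{I_0}-\frac{I_1^2}{I_0^2}.$$
Integrating over $1\le u\le2$ shows that $H(y)\ge e^{y-3}$ for $y\ge0$. So the $I_k$ are finite, and $\kappa>0$ because it is a variance. Let $c_*=\frac3{10}4^{1/3}\kappa$, $U(0)=0$ and
$$U(t)=\begin{cases}|t|^{3/2}\big(\log\frac1{|t|}\big)^{1/2},&-\tau\le t<0,\\[1mm]
t+c_*\,t^{5/3}\big(\log\frac1t+2\log\log\frac1t\big),&0<t\le\tau.\end{cases}$$
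Here $U'(0-)=0$, $U'(0+)=1$, and $U''>0$ near $0$ on both sides. Given $a>0$, choose $\tau$ so small that $U$ is convex and $aU'\ge-1$. Let $V=aU$ on $[-\tau,\tau]$, and extend $V$ continuously with slope $-1$ on the left and slope $aU'(\tau-)$ on the right. Then
$$Q(r)=V(2\log r)+2\log r$$
is admissible, Lipschitz and constant near the origin, with $r_0=1$ and $a(Q)=a$.

Put $N=an$ and $L=\log N$. Note that $nV'\ge N$ on $(0,\infty)$. Define $\sigma\in(0,\tau)$ by $nV(-\sigma)=1$, and let $\ell=\log(1/\sigma)$ and $\xi=1/(N\sigma^2)$. Then
\begin{equation}\label{scales}
\begin{gathered}
\sigma=N^{-2/3}\ell^{-1/3},\qquad \xi=N^{1/3}\ell^{2/3},\qquad \sigma^{-2}=N^2\sigma\ell,\\
\ell=\tfrac23L+\tfrac13\log L+O(1),\qquad \log\xi=\tfrac13L+\tfrac23\log L+O(1).
\end{gathered}
\end{equation}
Since $\sigma\asymp(an)^{-2/3}(\log n)^{-1/3}$, it suffices to make both distances $O(\sigma)$.

\subsection{Estimate on $K_n$}
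We show that, uniformly for $0\le t\le\sigma/L$,
\begin{equation}\label{Kest}
\begin{gathered}
K_n(t)\asymp\sigma^{-2},\qquad(\log K_n)'(t)=O(\sigma^{-1}),\\
(\log K_n)''(t)=\kappa\sigma^{-2}\big(1+O(L^{-1})\big).
\end{gathered}
\end{equation}
Write $h_n(j)=\sigma H_n(j\sigma)$, where $H_n(y)=\int_\RR e^{yu-nV(-\sigma u)}du$. For $0<u\le L^{1/4}$,
\begin{equation}\label{profile}
nV(-\sigma u)=u^{3/2}\Big(1-\frac{\log u}\ell\Big)^{1/2}=u^{3/2}+O\Big(\frac{1+u^2}L\Big).
\end{equation}
In particular $H_n(y)\ge e^{y-3}$ for $y\ge0$, as for $H$.

Let $0\le y\le L^{1/10}$. For $u\ge L^{1/4}$, convexity gives $nV(-\sigma u)\ge\frac12L^{1/8}u\ge(y+1)u$. This range therefore contributes $O(1/L)$ to $H_n(y)$, and likewise to $H(y)$. The range $u<0$ contributes at most $1/(N\sigma)\le1/L$ to $H_n(y)$. By \eqref{profile},
$$|H_n(y)-H(y)|\le\frac CL\big(1+H(y)+H''(y)\big)\le\frac CL(1+y)^4H(y).$$
The last step follows by splitting the integral for $H''$ at $u=4(1+y)^2$, beyond which $yu-u^{3/2}\le-2u$. For $y>L^{1/10}$ we use only the lower bound $e^{y-3}$. In both cases,
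$$\Big|\frac1{H_n(y)}-\frac1{H(y)}\Big|\le\frac CLe^{-y/2}\qquad(0\le y<n\sigma).$$

The functions $y^k/H(y)$ are bounded and log-concave, so their Riemann sums with mesh $\sigma$ have error $O(\sigma)$. Their tails beyond $n\sigma$ are $O(1/L)$. Hence, for $k=0,1,2$ and $0\le t\le\sigma/L$,
$$(-1)^k\sigma^{2+k}K_n^{(k)}(t)=\sigma\sum_{j=0}^{n-1}\frac{(j\sigma)^ke^{-jt}}{H_n(j\sigma)}=I_k+O(L^{-1}),$$
where we also used $1-e^{-jt}\le j\sigma/L$. This proves \eqref{Kest}.

\subsection{Estimate on $\rho_n$}
Let $g=\log\rho_n=\log K_n-nV$ and $t_*=N^{-1}\log\xi$. The interval $J=[t_*/3,5t_*]$ lies in $(0,\sigma/L]$. For $t\in J$ we have $\log\frac1t=L-\log L+O(1)$, so
\begin{align*}
U''(t)&=\tfrac{10}9c_*t^{-1/3}\big(\log\tfrac1t+2\log\log\tfrac1t+O(1)\big)\\
&=\tfrac13\,4^{1/3}\kappa\,t^{-1/3}\big(L+\log L+O(1)\big).
\end{align*}
On the other hand, \eqref{scales} gives
$$\xi\,t_*^{1/3}=(\ell^2\log\xi)^{1/3}=\tfrac13\,4^{1/3}\big(L+\log L+O(1)\big).$$
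Since $N\xi=\sigma^{-2}$ and $Nt_*\ge L/3$, it follows that
$$nV''(t)=\kappa\sigma^{-2}\Big(\frac{t_*}t\Big)^{1/3}\big(1+O(L^{-1})\big)=\kappa\sigma^{-2}\Big(1+O\Big(\frac{1+N|t-t_*|}L\Big)\Big).$$
The leading term cancels that of \eqref{Kest}. As $\sigma^{-2}/L\le N^2\sigma$, we arrive at
\begin{equation}\label{cancel}
|g''(t)|\le CN^2\sigma\,(1+N|t-t_*|)\qquad(t\in J).
\end{equation}

We now choose the normalization:
$$b_n=-\frac1{g'(t_*)},\quad t_n=t_*+b_n\log\big(b_n\rho_n(t_*)\big),\quad \alpha_n=e^{t_n/2},\quad \beta_n=\frac{\alpha_nb_n}2.$$
This agrees with \eqref{chi}. We have $nV'(t_*)\sim N$ and $nV(t_*)=\log\xi+o(1)$. By \eqref{Kest}, $Nb_n\to1$ and $b_n\rho_n(t_*)\asymp(N\xi\sigma^2)^{-1}=1$. Thus $t_n-t_*=O(1/N)$, and $t_n+b_nx\in J$ for $-L/6\le x\le L$.

The tangent line of $g$ at $t_*$ takes the value $-\log b_n-x$ at $t_n+b_nx$. Taylor's formula and \eqref{cancel} therefore give
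\begin{equation}\label{rho1}
b_n\rho_n(t_n+b_nx)=e^{-x}\big(1+O(\sigma(1+|x|^3))\big)\qquad(-L/6\le x\le L).
\end{equation}
Since $K_n$ is decreasing, $g'\le-N$ on $(0,\infty)$, and so
\begin{equation}\label{rho2}
b_n\rho_n(t_n+b_nx)\le2N^{-1}e^{-(x-L)/2}\qquad(x\ge L).
\end{equation}

\subsection{Estimate on the two distances}
Let $-L/6\le x\le L$ and $t=t_n+b_nx$. From $nV'\ge N$, $h_n(0)\ge e^{-3}\sigma$, \eqref{Kest} and \eqref{rho1}, we get
$$p_{n,0}(t)\le\frac{f_{n,0}(t)}N=\frac{\rho_n(t)}{Nh_n(0)K_n(t)}\le C\sigma e^{-x}=o(1).$$
Inserting \eqref{rho1} and \eqref{rho2} into \eqref{poisson} gives
$$-\log G_n(x)=e^{-x}+O\big(\sigma(1+|x|^3)e^{-x}+\sigma e^{-2x}+N^{-1}\big).$$
The error term tends to zero uniformly, because $\sigma N^{1/3}\to0$. So $|G_n(x)-\Lambda(x)|$ is at most a constant times $\Lambda(x)$ times this error term. For $x\ge L$, \eqref{rho2} bounds $1-G_n(x)$ by $4N^{-1}e^{-(x-L)/2}$, and the same bound holds for $1-\Lambda(x)$. For $x\le-L/6$ we use monotonicity. As $N^{-1}\le\sigma e^{-L/4}$, these estimates combine to
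\begin{equation}\label{Gest}
|G_n(x)-\Lambda(x)|\le\begin{cases}C\sigma e^{-|x|/4},&x\ge-L/6,\\ 2\exp(-N^{1/6}),&x<-L/6.\end{cases}
\end{equation}

It remains to return from $M_n$ to $R_n$. Let $Z$ have distribution function $\Lambda$, and let $\Lambda_n$ be the distribution function of $\chi_n(Z)$. Since $X_n=\chi_n((M_n-t_n)/b_n)$ and $\chi_n$ is increasing, \eqref{Gest} gives $d_K(F_n,\Lambda_n)\le C\sigma$ and
$$W_1(F_n,\Lambda_n)=\int_\RR|G_n(x)-\Lambda(x)|\,e^{b_nx/2}dx\le C\sigma+\frac4{b_n}\exp(-N^{1/6})\le C\sigma.$$

Next, $0\le\chi_n(x)-x\le\frac14b_nx^2e^{b_n|x|/2}$. Hence $W_1(\Lambda_n,\Lambda)\le\EE(\chi_n(Z)-Z)\le Cb_n$. If $|Z|\le b_n^{-1/2}$ and $Z\le y<\chi_n(Z)$, then $y-Z\le\min\{1,b_n(1+|y|)^2\}$. Therefore, for all $y$,
$$0\le\Lambda(y)-\Lambda_n(y)\le\PP(|Z|>b_n^{-1/2})+b_n(1+|y|)^2\sup_{[y-1,y]}\Lambda'\le Cb_n.$$
Since $b_n\sim1/N=o(\sigma)$, the triangle inequality gives
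$$d_K(F_n,\Lambda)+W_1(F_n,\Lambda)\le C\sigma\le C(an)^{-2/3}(\log n)^{-1/3}$$
for all large $n$. This proves Theorem \ref{upper}.

\end{document}
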